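# WORST-CASE RATES OF COORDINATE DESCENT WITH ANGLE PROBABILITY FOR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu, Shen and Shao proved that randomized coordinate descent with angle probability converges in mean square with factor $1-\sigma_{\min}^2(A)/((n-1)\gamma)$, where $\gamma$ is $\|A\|_F^2$ minus the smallest squared column norm. We replace $n-1$ by $(1+\sqrt{n-1})/2$ for every matrix without zero columns, and we prove that the order $\sqrt n$ cannot be lowered, however many iterations are performed. For nearly orthogonal columns we go beyond every one-step estimate. If $n\ge3$ and the Gram matrix of the normalized columns is within $\delta$ of the identity in the spectral norm, the asymptotic factor per $n-1$ steps is at most $\delta^{2-o(1)}$ as $\delta\to0$, uniformly in $n$. With exact coordinate steps, no selection rule can improve the exponent $2$ on this class. We also derive new bounds for the extended method.

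**Keywords** Linear systems, randomized coordinate descent, angle probability, convergence rate, lower bounds.

**MSC(2010)** 65F10, 65F20, 68W20.

## 1. Introduction

This paper concerns the iterative solution of the linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\tag{1.1}$$

where $n\ge2$ and $A$ has no zero column. The system may be inconsistent, and the vector sought is $x_\star=A^\dagger b$. This is the least squares solution when $A$ has full column rank, and the least norm solution when $A$ has full row rank. We measure the error of an iterate by $f_k=\|A(x_k-x_\star)\|_2^2$, and we write $G$ for the Gram matrix of the normalized columns of $A$.

The randomized coordinate descent (RCD) method of Leventhal and Lewis [8] samples columns in proportion to their squared norms, and each step multiplies $\mathbb Ef_k$ by at most $1-\sigma_{\min}^2(A)/\|A\|_F^2$. Building on Nesterov [11], Lu and Xiao [9] obtained the asymptotic factor $1-2\lambda/((1+\lambda)n)$ for uniform sampling when $\lambda=\lambda_{\min}(G)>0$. Ma, Needell and Ramdas [10] extended RCD so that it also finds least norm solutions, and Du [4] sharpened the analysis of that extension.

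Other rules make the choice depend on the residual, for example those of Bai and Wu [1] and of Niu and Zheng [12]. Gower, Molitor, Moorman and Needell [5] sample each index in proportion to the decrease it would produce. Steinerberger [14] bounded the rate of such rules by their worst single step, in the Kaczmarz setting, and asked whether this gives the optimal rate. Coleman [3] recently expressed the progress of one step through the concentration of the residual. In terms of $\lambda$ and $n$, these arguments give the factor $1-\lambda/(n-1)$. Nutini et al. [13] analyzed several steps of adaptive rules together, using exact orthogonality between rows.

Yu, Shen and Shao [15] reached the proportional rule through a geometric argument. They called the resulting method randomized coordinate descent with angle probability (RCDA), and its extension RECDA. Their main theorem gives the factor $1-\sigma_{\min}^2(A)/((n-1)\gamma)$ for full column rank, where $\gamma$ is $\|A\|_F^2$ minus the smallest squared column norm. This guarantee is about $n$ times weaker than that of RCD, although RCDA was the faster method in their experiments.

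We improve their theorem in two ways and prove matching lower bounds.

* **General matrices.** For any rank, $n-1$ can be replaced by $(1+\sqrt{n-1})/2$ (Theorem 3.1). This follows quickly from the known one-step identity, and the main work is to show that the loss of order $\sqrt n$ is real. On some matrices it persists for all iterations, so that RCDA is slower than RCD by a factor of order $\sqrt n$ (Theorem 5.1). For any prescribed column norms with $n\ge12$ and no dominating column, Theorem 3.1 gives the worst-case time to halve the error up to an absolute constant (Theorem 5.2).

* **Nearly orthogonal columns.** If $n\ge3$ and $\|G-I\|_2\le\delta$, the worst-case decay exponent of $\mathbb Ef_k$ per step is $(2+o(1))\log(1/\delta)/(n-1)$ as $\delta\to0$, uniformly in $n$ (Theorem 3.2 and Corollary 5.1). No rule for selecting exact coordinate steps has a better leading term (Theorem 5.3). One-step estimates, even for greedy rules, cannot give a factor below $1-1/(n-1)$, so the gain in the exponent is unbounded. It is confined to small $\delta$.

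Section 2 recalls the two methods. Sections 3 and 4 contain the upper bounds for RCDA and RECDA, respectively. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. The RCDA and RECDA methods

We write $A^{(i)}$ and $A_{(j)}$ for the $i$th row and the $j$th column of $A$, and $\sigma_{\min}(A)$ for its smallest nonzero singular value. Put

$$d_j=\|A_{(j)}\|_2^2,\qquad d=(d_1,\dots,d_n),\qquad a_j=A_{(j)}/\sqrt{d_j},\qquad G=(\langle a_i,a_j\rangle)_{i,j=1}^n,$$

$$\gamma=\|A\|_F^2-\min_jd_j,\qquad \gamma_2=\Big(\|d\|_2^2-\min_jd_j^2\Big)^{1/2}.$$

Note that $\gamma_2\le\gamma$. The symbol $\mathbb E_k$ denotes expectation conditional on the first $k$ iterations.

**Algorithm 1** (RCDA [15]). Given $x_0$, for $k=0,1,\dots$:

1. Set $r_k=b-Ax_k$, and draw $j_k=j$ with probability proportional to $\langle A_{(j)},r_k\rangle^2/d_j$.
2. Set $x_{k+1}=x_k+d_{j_k}^{-1}\langle A_{(j_k)},r_k\rangle e_{j_k}$.

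If $A^Tr_k=0$, then $f_k=0$ and we set $x_{k+1}=x_k$.

**Algorithm 2** (RECDA [15]). Given $x_0$ and $z_0\in\operatorname{range}(A^T)$, for $k=0,1,\dots$:

1. Compute $x_{k+1}$ by Algorithm 1.
2. Independently draw $i_k=i$ with probability $\|A^{(i)}\|_2^2/\|A\|_F^2$.
3. Set $z_{k+1}=z_k+\dfrac{A^{(i_k)}(x_{k+1}-z_k)}{\|A^{(i_k)}\|_2^2}(A^{(i_k)})^T$.

The result to be improved is the following.

**Theorem 2.1** ([15, Theorem 3.1]). *If $A$ has full column rank, the RCDA iterates satisfy*

$$\mathbb Ef_1\le\Big(1-\frac{\sigma_{\min}^2(A)}{n\|A\|_F^2}\Big)f_0,\qquad \mathbb E_kf_{k+1}\le\Big(1-\frac{\sigma_{\min}^2(A)}{(n-1)\gamma}\Big)f_k\quad(k\ge1).$$

The bound for RECDA in [15, Theorem 4.1] inherits these two factors.

## 3. Convergence of the RCDA method

We first describe a single step. For an iterate $x$, define

$$\xi=A(x-x_\star),\qquad f=\|\xi\|_2^2,\qquad y_j=\sqrt{d_j}\,(x-x_\star)_j,\qquad g=Gy,\qquad h=y-g.$$

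Then $f=y^TGy$. By the normal equations, $g_j=\langle a_j,\xi\rangle=-\langle a_j,b-Ax\rangle$. Thus index $j$ has probability $p_j=g_j^2/\|g\|_2^2$, and choosing it has the effect

$$\xi\mapsto\xi-g_ja_j,\qquad y_j\mapsto h_j,\qquad g_j\mapsto0,\qquad f\mapsto f^{(j)}:=f-g_j^2.\tag{3.1}$$

The other entries of $y$ do not change, and the law of the sequence of errors $\xi$ does not depend on the column norms. Averaging (3.1) gives the identity underlying [3, 5, 14, 15],

$$f-\sum_jp_jf^{(j)}=\frac{\|g\|_4^4}{\|g\|_2^2}.\tag{3.2}$$

**Remark 3.1.** One-step analysis is limited on every matrix of full column rank. Let one entry of $g$ be zero and the others be independent random signs. Since $(G^{-1})_{jj}\ge1$, some choice of signs has $f=g^TG^{-1}g\ge n-1$. At this point no index gives a factor below $1-1/(n-1)$. (In particular, the doubling of the uniform rate announced in [5, §7.4] cannot hold step by step for $A=I$ and $n\ge3$.)

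Fixed probabilities are limited as well. If $j$ is the least likely index and $y=e_j$ initially, then $y_j=1$ until $j$ is drawn. Hence $\mathbb Ef_k\ge\lambda_{\min}(G)(1-1/n)^kf_0$.

We need two lemmas.

**Lemma 3.1** (Buzano's inequality [2]). *For real vectors $u,v,w$ of the same length,*

$$\langle u,w\rangle\langle v,w\rangle\le\tfrac12\big(\langle u,v\rangle+\|u\|_2\|v\|_2\big)\|w\|_2^2.$$

**Proof.** The left side is the quadratic form of $(uv^T+vu^T)/2$. The nonzero eigenvalues of this matrix are among $(\langle u,v\rangle\pm\|u\|_2\|v\|_2)/2$. □

**Lemma 3.2.** *Let $\|G-I\|_2\le\delta<1$, $\tau=\delta^2/(1-\delta)$ and $y\ne0$. Then*

$$\|g\|_2^2\ge(1-\delta)f,\qquad\|h\|_2^2\le\tau f,\qquad\sum_{j:\,f^{(j)}>0}\frac{h_j^2}{f^{(j)}}\le3\tau.$$

**Proof.** The first two bounds follow from $\lambda_{\min}(G)\ge1-\delta$ and $\|h\|_2\le\delta\|y\|_2$. For the third, (3.1) gives

$$f^{(j)}\ge(1-\delta)\sum_{i\ne j}y_i^2.$$

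Let $l$ maximize $|y_l|$. For $j\ne l$ we have $y_j^2\le\|y\|_2^2/2$, so these indices contribute at most $2\|h\|_2^2/((1-\delta)\|y\|_2^2)\le2\tau$. Row $l$ of $I-G$ has norm at most $\delta$ and a zero diagonal entry. Therefore $h_l^2\le\delta^2\sum_{i\ne l}y_i^2\le\tau f^{(l)}$. □

Our first theorem has the same form as Theorem 2.1 and needs no rank assumption.

**Theorem 3.1.** *For system (1.1) and any $x_0$, the RCDA iterates satisfy $\mathbb Ef_1\le\beta_0f_0$ and $\mathbb E_kf_{k+1}\le\beta_1f_k$ for $k\ge1$, where*

$$\beta_0=1-\frac{2\sigma_{\min}^2(A)}{\|A\|_F^2+\sqrt n\,\|d\|_2},\qquad\beta_1=1-\frac{2\sigma_{\min}^2(A)}{\gamma+\sqrt{n-1}\,\gamma_2}.$$

*In particular,*

$$\beta_0\le1-\frac{2\sigma_{\min}^2(A)}{(1+\sqrt n)\|A\|_F^2},\qquad\beta_1\le1-\frac{2\sigma_{\min}^2(A)}{(1+\sqrt{n-1})\gamma}.$$

**Proof.** Assume $f>0$, and let $S$ contain the support of $g$. Apply Lemma 3.1 on $S$ with $u_j=1$, $v_j=d_j$ and $w_j=g_j^2$. This gives

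$$\frac{\|g\|_4^4}{\|g\|_2^2}\ge\frac{2\sum_jd_jg_j^2}{\sum_{j\in S}d_j+\big(|S|\sum_{j\in S}d_j^2\big)^{1/2}}.$$

Since $\xi\in\operatorname{range}(A)$, we have $\sum_jd_jg_j^2=\|A^T\xi\|_2^2\ge\sigma_{\min}^2(A)f$. For $k=0$, take $S=\{1,\dots,n\}$. For $k\ge1$, the index $j_{k-1}$ can be omitted by (3.1), and the denominator is then at most $\gamma+\sqrt{n-1}\,\gamma_2$. Now use (3.2). The last assertion follows from $\|d\|_2\le\|A\|_F^2$ and $\gamma_2\le\gamma$. □

The theorem may be applied after any rescaling of the columns. Unit columns recover the known factor $1-\lambda/(n-1)$.

To pass the limit in Remark 3.1, we must record the progress made on individual coordinates. When $G$ is close to $I$, a step may barely change $f$, but it typically shrinks one entry of $y$ by a factor of about $\delta$. We therefore follow a product of the entries together with a power of $f$. Potentials of this general shape go back to Karmarkar [6] in linear programming.

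**Theorem 3.2.** *Let $n\ge3$ and $\|G-I\|_2\le\delta$, where $0<\delta<1$. Define $\theta>0$, $\omega$ and $k_0$ by*

$$\theta e^\theta=\frac{(1-\delta)^3}{8\delta^2},\qquad\omega=\frac{\theta}{n-1+(1+\theta)^{-1}},\qquad k_0=\frac{n\log(1+\delta^{-2})}{1+\theta}.$$

*Then, for any $x_0$ and all $k\ge0$, the RCDA iterates satisfy*

$$\mathbb Ef_k\le e^{-\omega(k-k_0)}f_0.\tag{3.3}$$

**Proof.** Let $\tau=\delta^2/(1-\delta)$, $\nu=n/\theta$ and $M=n-1+\nu$. Then $M\ge2$ and $\omega=(1+\theta)/M$. Define $\Psi(0)=0$ and

$$\Psi(y)=f^{\nu-1}\prod_{i=1}^n\Big(y_i^2+\frac{\tau f}{n}\Big)\qquad(y\ne0).$$

We have $\|y\|_2^2\le f/(1-\delta)=\tau f/\delta^2$. The arithmetic-geometric mean inequality therefore gives

$$(\tau/n)^nf^M\le\Psi(y)\le(1+\delta^{-2})^n(\tau/n)^nf^M.\tag{3.4}$$

Fix $y\ne0$, put $t=\tau f/n$, and let $\Psi^{(j)}$ be the value of $\Psi$ after a step with index $j$. Let $J$ consist of the indices with $g_j\ne0$ and $f^{(j)}>0$. Every other index has $p_j=0$ or $\Psi^{(j)}=0$.

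For $j\in J$, the factors with $i\ne j$ do not increase, because $f^{(j)}\le f$. Hence

$$\frac{\Psi^{(j)}}{\Psi}\le\Big(\frac{f^{(j)}}f\Big)^{\nu-1}\frac{h_j^2+\tau f^{(j)}/n}{y_j^2+t}=\Big(\frac{f^{(j)}}f\Big)^{\nu}\,\frac{fh_j^2/f^{(j)}+t}{y_j^2+t}.$$

By the Cauchy–Schwarz inequality, $g_j^2=(y_j-h_j)^2\le(y_j^2+t)(1+h_j^2/t)$. Setting

$$U_j=\frac{fh_j^2/f^{(j)}+t}{g_j^2},\qquad V_j=\frac{h_j^2+t}{g_j^2},\qquad X_j=\frac{ng_j^2}{f},$$

we obtain

$$\frac{\Psi^{(j)}}\Psi\le\Big(1-\frac{g_j^2}f\Big)^{\nu}\frac{g_j^2}{t}\,U_jV_j\le\frac{X_je^{-X_j/\theta}}{\tau}\,U_jV_j\le\frac{\theta}{e\tau}\,U_jV_j.\tag{3.5}$$

The angle probabilities cancel the denominators of $U_j$ and $V_j$. By Lemma 3.2 and $nt=\tau f$,

$$\sum_{j\in J}p_jU_j\le\frac{4\tau f}{\|g\|_2^2}\le\frac{4\tau}{1-\delta},\qquad\sum_{j\in J}p_jV_j\le\frac{2\tau f}{\|g\|_2^2}\le\frac{2\tau}{1-\delta}.$$

Combining these bounds with (3.5) and the Cauchy–Schwarz inequality yields

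$$\sum_jp_j\Big(\frac{\Psi^{(j)}}\Psi\Big)^{1/2}\le\Big(\frac{8\theta\delta^2}{e(1-\delta)^3}\Big)^{1/2}=e^{-(1+\theta)/2}.$$

Since $2/M\le1$, Jensen's inequality gives

$$\sum_jp_j(\Psi^{(j)})^{1/M}\le e^{-\omega}\Psi^{1/M}.$$

Iterating and applying both sides of (3.4), we find $\mathbb Ef_k\le(1+\delta^{-2})^{n/M}e^{-\omega k}f_0$. This is (3.3). □

**Remark 3.2.** Since $n\ge3$, we have

$$(n-1)\omega\ge\frac{\theta}{1+1/(2+2\theta)}\ge\theta-\tfrac12.\tag{3.6}$$

As $\delta\to0$, $\theta=2\log(1/\delta)-\log\log(1/\delta)+O(1)$ and $k_0/n\to1$. The latter agrees with termination in $n$ steps for orthogonal columns. For $\delta=10^{-1},10^{-2},10^{-3}$, the values of $\theta$ are about $1.69$, $5.41$ and $9.48$.

For $\delta\le1/20$ we have $\theta\ge2.7$. Using $e^\theta\ge e\theta$, we also get $e^{2(1+\theta)}\ge e^3\theta e^\theta\ge2\delta^{-2}$. Consequently

$$\omega\ge\frac2{n-1},\qquad k_0\le2n,\qquad1+\theta\ge\log(1/\delta)\qquad(\delta\le1/20).\tag{3.7}$$

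**Remark 3.3.** For full column rank, the eigenvalues of $G$ lie between $\operatorname{cond}(A)^{-2}$ and $\operatorname{cond}(A)^2$. Hence $\|G-I\|_2\le\operatorname{cond}(A)^2-1$. Theorem 3.2 thus covers all matrices with condition number near one, and all column rescalings of them.

## 4. Convergence of the RECDA method

Both estimates pass to the extended method through the recursion of Du [4], which is also used in [15].

**Theorem 4.1.** *For system (1.1), let $z_0\in\operatorname{range}(A^T)$ and $\alpha=1-\sigma_{\min}^2(A)/\|A\|_F^2$. For $k\ge1$, the RECDA iterates satisfy*

$$\mathbb E\|z_k-x_\star\|_2^2\le\alpha^k\|z_0-x_\star\|_2^2+\frac{k\beta_0\max\{\alpha,\beta_1\}^{k-1}}{\|A\|_F^2}f_0.\tag{4.1}$$

*If in addition $n\ge3$ and $\|G-I\|_2\le1/20$, then*

$$\mathbb E\|z_k-x_\star\|_2^2\le\alpha^k\Big(\|z_0-x_\star\|_2^2+\frac{41n}{\|A\|_F^2}f_0\Big).\tag{4.2}$$

**Proof.** Let $P$ be the orthogonal projector onto the span of $(A^{(i_k)})^T$. Then

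$$z_{k+1}-x_\star=(I-P)(z_k-x_\star)+P(x_{k+1}-x_\star),$$

and the two terms are orthogonal. The projector is independent of $(z_k,x_{k+1})$ and has mean $A^TA/\|A\|_F^2$. Also $z_k-x_\star\in\operatorname{range}(A^T)$. Taking expectations and iterating gives

$$\mathbb E\|z_k-x_\star\|_2^2\le\alpha^k\|z_0-x_\star\|_2^2+\frac1{\|A\|_F^2}\sum_{l=1}^k\alpha^{k-l}\,\mathbb Ef_l.$$

Theorem 3.1 now implies (4.1).

Under the additional assumptions $A$ has full column rank, so $\alpha\ge1-1/n\ge e^{-1/(n-1)}$. Use $f_l\le f_0$ for $l\le3(n-1)$. For larger $l$, use (3.3) and (3.7), noting that $k_0\le3(n-1)$. In both cases,

$$\alpha^{-l}\,\mathbb Ef_l\le\exp\Big(3-\Big|\frac l{n-1}-3\Big|\Big)f_0.$$

The sum over $l\ge1$ is at most $e^3(2n-1)f_0\le41nf_0$, which proves (4.2). □

**Remark 4.1.** Estimate (4.2) has the rate of the row projections alone. It is free of the factor $k$ that appears in the bounds stated in [15, Theorems 2.2 and 4.1].

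## 5. Worst-case examples

This section shows in what sense Theorems 3.1 and 3.2 are optimal. Throughout, $b=0$. The numerical constants have not been optimized.

The first two examples share a building block. It contains two nearly opposite columns, and only steps on these reduce the slow component of the error. Each such step creates many small residuals elsewhere, which then attract most of the probability.

Let $N\ge4$, $\eta=N^{-1/2}$, $0<\varepsilon\le(2160N)^{-1/2}$ and $c=\sqrt{1-\varepsilon^2}$. For an orthonormal basis $w,u_0,\dots,u_N$ of $\mathbb R^{N+2}$, define the linearly independent unit vectors

$$a_\pm=\varepsilon w\pm cu_0,\qquad a_i=\sqrt\eta\,u_0+\sqrt{1-\eta}\,u_i\quad(1\le i\le N).\tag{5.1}$$

Write $\xi=sw+v$ with $v=\sum_{i=0}^Nv_iu_i$. Then

$$g_\pm=\varepsilon s\pm cv_0,\qquad g_i=\sqrt\eta\,v_0+\sqrt{1-\eta}\,v_i.$$

Since $\eta\le1/2$, we have $v_i^2\le4g_i^2+4\eta v_0^2$ for $i\ge1$. As $c^2\ge3/4$, summation gives

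$$\|v\|_2^2\le3\sqrt N\cdot2c^2v_0^2+4\sum_{i=1}^Ng_i^2\le3\sqrt N\Big(2c^2v_0^2+\sum_{i=1}^Ng_i^2\Big)\le3\sqrt N\,\|g\|_2^2.\tag{5.2}$$

Finally, put

$$\zeta=\frac1{N\sqrt\eta}\sum_{i=1}^Ng_i,\qquad\Phi=s^2-\|v\|_2^2+5\varepsilon|s\zeta|=2s^2-f+5\varepsilon|s\zeta|.$$

**Lemma 5.1.** *For the columns (5.1), we have $f\ge0.99\,\Phi$. The expected change of $\Phi$ in one RCDA step is at least $-120\,\eta\varepsilon^2\min\{\Phi,f\}$.*

**Proof.** We may assume $\xi\ne0$. The power mean inequality gives

$$\zeta^2\le\eta\sum_{i=1}^Ng_i^2,\qquad\zeta^4\le\sum_{i=1}^Ng_i^4.\tag{5.3}$$

Moreover, $\zeta=v_0+N^{-1}\sqrt{(1-\eta)/\eta}\,\sum_{i=1}^Nv_i$, so $\zeta^2\le2\|v\|_2^2$. Thus $5\varepsilon|s\zeta|\le\|v\|_2^2+12.5\,\varepsilon^2s^2$ and $\Phi\le(1+12.5\,\varepsilon^2)f$. This proves the first claim.

Let $\Delta_j$ denote the change of $\Phi$ under index $j$. A step with index $i\in\{1,\dots,N\}$ leaves $s$ fixed, lowers $f$ by $g_i^2$, and changes $\zeta$ by $-\sqrt\eta\,(1+\eta-\eta^2)g_i$. Since $1+\eta-\eta^2\le5/4$,

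$$\Delta_i\ge g_i^2-\tfrac{25}4\sqrt\eta\,\varepsilon|sg_i|\ge\tfrac12g_i^2-20\,\eta\varepsilon^2s^2.\tag{5.4}$$

A step with index $\pm$ sends $s$ to $s'=s-\varepsilon g_\pm$ and $\zeta$ to $\zeta'=\zeta\mp cg_\pm$. It changes $2s^2-f$ by at least $g_\pm^2-4\varepsilon|sg_\pm|$, and

$$|s'\zeta'|\ge|s|\big(c|g_\pm|-|\zeta|\big)-\varepsilon|g_\pm|\big(|g_\pm|+|\zeta|\big).$$

Because $5c\ge4$, it follows that

$$\Delta_\pm\ge g_\pm^2-10\varepsilon|s\zeta|-5\varepsilon^2\big(g_\pm^2+|g_\pm\zeta|\big).$$

Multiplying by $g_\pm^2$ and applying Young's inequality twice, we get

$$g_\pm^2\Delta_\pm\ge\tfrac12g_\pm^4-50\,\varepsilon^2s^2\zeta^2-5\varepsilon^2\big(\tfrac74g_\pm^4+\tfrac14\zeta^4\big).\tag{5.5}$$

Estimates (5.3)–(5.5) yield

$$\sum_jp_j\Delta_j\ge\big(\tfrac12-9\varepsilon^2\big)\frac{\|g\|_4^4}{\|g\|_2^2}-120\,\eta\varepsilon^2s^2.$$

By the Cauchy–Schwarz inequality, (5.2) and $N+2\le3N/2$, the first term on the right is at least

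$$\frac{\|g\|_2^2}{4(N+2)}\ge\frac{\eta\|v\|_2^2}{18N}\ge120\,\eta\varepsilon^2\|v\|_2^2.$$

The second claim follows, since $s^2-\|v\|_2^2\le\min\{\Phi,f\}$. □

**Theorem 5.1.** *Let $n\ge6$ and $0<\varrho\le1/(3240n)$. There are a nonsingular $A\in\mathbb R^{n\times n}$ with $\sigma_{\min}^2(A)/\|A\|_F^2=\varrho$ and an $x_0\ne x_\star$ for which RCDA satisfies*

$$\mathbb Ef_k\ge0.99\Big(1-\frac{180\,\varrho}{\sqrt{n-2}}\Big)^kf_0\qquad\text{for all }k\ge0.$$

**Proof.** Take $N=n-2$ and $\varepsilon^2=3\varrho/2$. Let $A$ have the columns $a_+$, $a_-$ and $a_i/\sqrt N$, so that $\|A\|_F^2=3$. By the first inequality in (5.2),

$$\|A^T\xi\|_2^2=2\varepsilon^2s^2+2c^2v_0^2+\frac1N\sum_{i=1}^Ng_i^2\ge2\varepsilon^2s^2+\frac{\|v\|_2^2}{4N}\ge2\varepsilon^2f.$$

Equality holds at $\xi=w$. Hence $\sigma_{\min}^2(A)=2\varepsilon^2=3\varrho$.

Start from $\xi=w$, where $\Phi=f=1$. Lemma 5.1 gives $\mathbb E\Phi_k\ge(1-120\eta\varepsilon^2)^k$ and $f_k\ge0.99\,\Phi_k$. □

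On this matrix RCD satisfies $\mathbb Ef_k\le(1-\varrho)^kf_0$ by [8]. RCDA is therefore slower by a factor of order at least $\sqrt n$, and the order $\sqrt n$ in Theorem 3.1 cannot be lowered. The next example treats prescribed column norms.

**Theorem 5.2.** *Let $n\ge12$, $d_1\ge\dots\ge d_n>0$ and $D=(\sum_{j\ge2}d_j^2)^{1/2}$. There are a nonsingular $A\in\mathbb R^{n\times n}$ with squared column norms $d_j$ and an $x_0\ne x_\star$ for which RCDA satisfies*

$$\mathbb Ef_k\ge0.99\Big(1-\frac{400\,k\,\sigma_{\min}^2(A)}{\sqrt n\,D}\Big)f_0\qquad\text{for all }k\ge0.$$

**Proof.** Let $L=\lfloor n/12\rfloor$ and $Q=(\sum_{l=1}^Ld_{2l}^2)^{1/2}$. The ordering of the $d_j$ gives

$$Q^2\ge\frac12\sum_{j=2}^{2L+1}d_j^2\ge\frac{L}{n-1}D^2\ge\frac{D^2}{22}.$$

Choose integers $N_l\ge4+\lfloor nd_{2l}^2/(2Q^2)\rfloor$ with $\sum_{l=1}^L(N_l+2)=n$. This is possible because $6L+n/2\le n$.

In mutually orthogonal subspaces, place $L$ copies of (5.1) with parameters $N_l$ and $\varepsilon_l^2=\sigma^2/(2d_{2l})$. Here $\sigma>0$ is so small that every $\varepsilon_l$ is admissible and $\sigma^2\le d_n/(3\sqrt n)$. Give the columns $a_\pm$ of copy $l$ the squared norms $d_{2l-1}$ and $d_{2l}$, and assign the remaining norms arbitrarily. For $\xi=sw+v$ in any one subspace, (5.2) gives

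$$\|A^T\xi\|_2^2\ge\sigma^2s^2+\frac{d_n}{3\sqrt n}\|v\|_2^2\ge\sigma^2\|\xi\|_2^2.$$

Hence $\sigma_{\min}(A)\ge\sigma$.

Put $T_l=\sqrt{N_l}/\varepsilon_l^2$ and $T=\sum_lT_l$. Then

$$T=\frac2{\sigma^2}\sum_l\sqrt{N_l}\,d_{2l}\ge\frac{\sqrt{2n}\,Q}{\sigma^2}\ge\frac{\sqrt n\,D}{\sqrt{11}\,\sigma_{\min}^2(A)}.$$

Start copy $l$ at $\sqrt{T_l/T}$ times its vector $w$. Then $f_0=1$, and the potentials $\Phi$ of the copies sum to $1$. The squared error of copy $l$ never exceeds $T_l/T$.

Given that the chosen index belongs to copy $l$, the step is an RCDA step for that copy. By Lemma 5.1, the sum of the potentials therefore drops by at most $120/T$ per step in expectation. Thus $\mathbb Ef_k\ge0.99(1-120k/T)$, and $120\sqrt{11}<400$. □

If no column dominates, in the sense that $d_1\le D$, then $\|d\|_2\le\sqrt2D$. For such norms, Theorems 3.1 and 5.2 show that halving $\mathbb Ef_k$ takes $\sqrt n\,\|d\|_2/\sigma_{\min}^2(A)$ steps in the worst case, up to absolute constants.

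The last example concerns Theorem 3.2. It uses a matrix with equal off-diagonal entries, a standard test case for coordinate orderings (see [7]), here with negative sign.

**Theorem 5.3.** *Let $n\ge2$ and $0<\delta<1$, and define $\phi>0$ by $(e^\phi-1)/\phi=1/\delta$. There are an $A\in\mathbb R^{n\times n}$ with $\|G-I\|_2=\delta$ and an $x_0\ne x_\star$ such that every sequence of steps (3.1), whatever the indices, satisfies*

$$f_k\ge\frac{1-\delta}{1+\delta}\,e^{-2\phi k/(n-1)}f_0\qquad\text{for all }k\ge0.$$

**Proof.** Let $G$ have unit diagonal and off-diagonal entries $-\delta/(n-1)$, and take $A=G^{1/2}$. The eigenvalues of $G$ are $1-\delta$ and $1+\delta/(n-1)$. A step replaces $y_j$ by $\frac\delta{n-1}\sum_{i\ne j}y_i$. With $q=e^{-\phi/(n-1)}$, we have

$$\frac\delta{n-1}\sum_{l=1}^{n-1}q^{-l}\ge\delta\int_0^1e^{\phi s}\,ds=1.\tag{5.6}$$

Start from $x_0=(q,q^2,\dots,q^n)^T$. We claim that after $k$ steps the entries of $y$ can be ordered so that the $i$th is at least $q^{k+i}$.

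Suppose this holds for $k$. The $n-1$ entries untouched by the next step are, in the inherited order, at least $q^{k+2},\dots,q^{k+n}$. By (5.6), the new entry is at least $q^{k+n+1}$. This proves the claim for $k+1$.

Consequently $f_k\ge(1-\delta)q^{2k}\|x_0\|_2^2$, while $f_0\le(1+\delta)\|x_0\|_2^2$. □

Let $R(n,\delta)$ be the infimum of $\liminf_{k\to\infty}(-k^{-1}\log\mathbb Ef_k)$ for RCDA, taken over all starting vectors and all systems with $n$ columns and $\|G-I\|_2\le\delta$.

**Corollary 5.1.** *For $n\ge3$ and $0<\delta<1$,*

$$0.3\log(1/\delta)\le(n-1)R(n,\delta)\le4\log(1/\delta).$$

*Moreover, uniformly in $n\ge3$,*

$$(n-1)R(n,\delta)=2\log(1/\delta)+O\big(\log\log(1/\delta)\big)\qquad(\delta\to0).$$

**Proof.** Theorem 3.2, (3.6) and Theorem 5.3 give $\theta-\frac12\le(n-1)R\le2\phi$. Since $(e^\phi-1)/\phi\ge e^{\phi/2}$, we have $\phi\le2\log(1/\delta)$. Hence

$$\phi=\log(1+\phi/\delta)\le\log(1/\delta)+\log\big(1+2\log(1/\delta)\big).$$

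Together with Remark 3.2, this proves the upper bound and the asymptotic formula.

For $\delta\le1/20$, (3.7) gives $\theta-\frac12\ge\log(1/\delta)-\frac32\ge0.3\log(1/\delta)$. For $\delta\ge1/20$, Theorem 3.1 applied to the normalized columns gives $(n-1)R\ge1-\delta\ge0.3\log(1/\delta)$. □

## 6. Conclusion

Measured against $\sigma_{\min}^2(A)/\|A\|_F^2$, the worst-case rate of RCDA loses a factor of order $\sqrt n$, rather than the factor $n$ in [15], and this order is attained. For $n\ge3$ and $\|G-I\|_2\le\delta\to0$, RCDA is faster in the worst case than every fixed sampling distribution by an unbounded factor. Its exponent on this class is optimal to leading order among all rules for selecting exact coordinate steps.

We have not determined the best constant in front of $\sqrt n$, or the term of order $\log\log(1/\delta)$ in Corollary 5.1.
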